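\documentclass[aps,preprint,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Two-Fifths Law for Community Size in One-Dimensional
Wealth-Mediated Strategy Evolution at High Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a model of Olson, Belmonte and Griffin, players on a 1D lattice play
rock-paper-scissors, bank their payoffs, and revise their strategies through a
Boltzmann distribution of neighborhood wealth. Simulations show a natural
community size, which first rises and then falls with the rate of a temperature
ramp. We derive both effects rigorously, for every game in the model's family,
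when the initial temperature and the domain are sufficiently large. At a fixed
temperature $T$, the mean community size levels off at order
$(T/(1+\delta))^{2/5}$, where $\delta$ is the tie bonus. The constants in this
estimate are absolute. Most players then keep their strategy at least until time
$\exp(T^{1/5})$. Under a ramp $T_0+at$ with $a\ge 5(1+\delta)/(2\log T_0)$, we
find the mean size up to constants at all times between $T_0^2$ and
$\exp(T_0^{1/10})$. For $t\le T_0^4$, its largest order among these ramps is
$t^{2/5}$, attained at $a=10(1+\delta)/\log t$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

A population that stores its winnings becomes less sensitive to chance as it
grows richer. In thermodynamic language it cools itself, even when the ambient
temperature is constant. A slowly cooled material stays in equilibrium only while
it can keep up with the cooling, and its final grain size records the moment at
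which it fell behind. In this paper we show that the same mechanism sets the size
of communities in a spatial evolutionary game mediated by wealth.

Single-strategy clusters have been a theme of spatial games since the work of
Nowak and May \cite{NM92}. Their growth under cyclic competition on a line,
without wealth, is studied in \cite{FKB96,FL18}, and the effect of wealth on
cooperative clusters in \cite{LJL26}. The model considered here is due to Olson,
Belmonte and Griffin \cite{OBG22}. They analyzed the stability of a boundary
between two communities that have already formed. Numerically, they found a
natural community size that does not depend on the size of the domain. They also
found that a linear temperature ramp enlarges the communities when it is slow and
melts them when it is fast. They asked why a natural size emerges, how it depends
on the payoffs, what explains the effect of the ramp, and whether the system is a
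glass. Freezing under slow cooling is known as the Kibble--Zurek mechanism
\cite{K76,Z85}. It has been worked out for the exactly solvable Glauber--Ising
chain \cite{K10,MFCC21} and applied to individual-based models with externally
varied parameters \cite{AG13}. The treatment of a cold Potts chain as a perturbed
voter model \cite{NRS17} is also close in spirit to our analysis.

We determine the order of the community size when the initial temperature is
large, both at fixed temperature (Theorem~\ref{thm:fixed}) and for a range of
ramps and times that contains the annealing peak (Theorem~\ref{thm:ramp}). The
exponent $2/5$ has a simple origin. Suppose that every player has wealth $B$, and
put $q=e^{-B/T}$. A boundary moves at rate $q$. A new community appears at rate
$q^5$: a single mutant costs $q^3$, and it must then survive and convert a
neighbor in the same round. Diffusion and creation balance at community size
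$q^{-2}$, and this balance takes $q^{-5}$ rounds to establish. At fixed
temperature, $q$ falls by a constant factor every $T$ rounds or so. The
population therefore falls behind when $q^{-5}\approx T$, with communities of
size $T^{2/5}$.

The difficulty is that the players do not have equal wealth. A boundary changes
the banks of the players it visits, and these banks drive its later motion. Even
a relative bias of order $q$ in that motion would overwhelm diffusion on the
scale $q^{-2}$. We first show that banks differ by only a small multiple of the
temperature while the communities form. We then find a wealth-dependent measure
of length in which the bias cancels to the required order, for every such wealth
profile. Upper and lower bounds on the community size both follow from this one
estimate. Along the way we use the reversibility of parallel Boltzmann updates
with symmetric weights \cite{P84}, an entropy inequality from \cite{BCCPSV}, and
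voter model duality \cite{HL75}.

Section~\ref{sec:Model} defines the model and states the theorems.
Section~\ref{sec:Theory} develops the estimates on banks and boundaries.
Section~\ref{sec:Asymptotics} derives the theorems from them, and
Section~\ref{sec:Conclusion} concludes.

\section{Model}\label{sec:Model}

The players occupy a cycle of $\Omega$ sites, or $\mathbb{Z}$ if $\Omega=\infty$.
Player $x$ has a strategy $\sigma(x,t)\in\{1,2,3\}$, a bank value $B(x,t)$ and a
neighborhood $\mathcal{N}[x]=\{x-1,x,x+1\}$. The payoff matrix is
\[
A=\begin{bmatrix} d&0&w\\ w&d&0\\ 0&w&d\end{bmatrix},
\qquad d=1+\delta,\qquad w=2+\epsilon .
\]
As in \cite{OBG22}, the winning bonus $\epsilon$ and the tie bonus $\delta$ are
non-negative and $d<w$. The temperature is $T(t)=T_0+at$ with $a\ge0$. Initially
the banks are empty and the strategies are independent and uniform. Round
$t\ge1$ has two steps.
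\begin{enumerate}
\item Payoffs are banked:
$B(x,t)=B(x,t-1)+\sum_{y=x\pm1}A_{\sigma(x,t-1),\sigma(y,t-1)}$.
\item Simultaneously and independently, each player $x$ adopts strategy $s$ with
probability proportional to
\[
\exp\Big(\sum_{y\in\mathcal{N}[x]}b_y(t)\,\one[\sigma(y,t-1)=s]\Big),
\qquad b_y(t)=\frac{B(y,t)}{T(t)} .
\]
\end{enumerate}
We call $b_y$ the \emph{weight} of $y$. A \emph{community} is a maximal run of
two or more sites with the same strategy. A site is \emph{paired} if it lies in a
community and \emph{lone} otherwise. A \emph{wall} is a bond whose two sites
disagree. Define
\[
\frac1{\lambda(t)}=\Pr[\sigma(0,t)\ne\sigma(1,t)=\sigma(2,t)],\qquad
p_t(j)=\Pr[\sigma(0,t)\ne\sigma(j,t)],\qquad \rho(t)=p_t(1).
\]
Thus $1/\lambda$ is the density of left ends of communities, and we call
$\lambda$ the \emph{mean community size}. If sites $0$ and $j>0$ disagree, then
either $j$ is lone or a community starts in $[1,j]$. Hence
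\begin{equation}\label{eq:basic}
1/\lambda(t)\le\rho(t),\qquad p_t(j)\le\rho(t)+|j|/\lambda(t).
\end{equation}

The positive constants $c,C$, and those implied by $O$, $\lesssim$ and $\asymp$,
are absolute. A star, as in $C_*$ or $\asymp_*$, allows dependence on
$(\epsilon,\delta)$. The symbol $o(1)$ refers to $T_0\to\infty$. We put
$\tau=T_0/(2d)$.

\begin{theorem}[Fixed temperature]\label{thm:fixed}
Let $a=0$, let $T_0$ be sufficiently large in terms of $(\epsilon,\delta)$, and
let $T_0\le\Omega\le\infty$. Put $t_1=\lfloor\frac45\tau\log T_0\rfloor$.
\begin{enumerate}
\item[(i)] For $0\le t\le t_1$ we have
$\lambda(t)\asymp_*\min\{e^{2t/\tau},\tau^{2/5}\}$.
\item[(ii)] With absolute constants,
\[
c\Big(\frac{T_0}{1+\delta}\Big)^{2/5}\le\lambda(t_1)\le
C\Big(\frac{T_0}{1+\delta}\Big)^{2/5}.
\]
\item[(iii)] For each $k\ge1$, with probability at least
$1-Ck\tau^{-2/5}-C_*T_0^{-1/10}$, the players $1,\dots,k$ hold one and the same
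strategy throughout the period $t_1\le t\le\exp(T_0^{1/5})$. Also
$\lambda(t)\le C\tau^{2/5}$ throughout this period. If $2w<3d$, both statements
hold for the period $t_1\le t<\infty$.
\end{enumerate}
\end{theorem}

The stationary matrix of \cite{OBG22}, with $\delta=0.5$ and $\epsilon=0$,
satisfies $2w<3d$.

\begin{theorem}[Linear ramp]\label{thm:ramp}
Let $T_0$ be sufficiently large in terms of $(\epsilon,\delta)$, and let
$T_0^2\le\Omega\le\infty$. For all $a\ge5d/(2\log T_0)$ and
$T_0^2\le t\le\exp(T_0^{1/10})$,
\begin{equation}\label{eq:ramp}
\lambda(t)\asymp_*\min\big\{t^{1/2}e^{-d/a},\ e^{4d/a}\big\}.
\end{equation}
\end{theorem}

The first term in \eqref{eq:ramp} increases with $a$ and describes annealing.
The second decreases with $a$ and describes melting. They meet at
$a=10d/\log t$, where both equal $t^{2/5}$. This rate lies in the range of the
theorem when $t\le T_0^4$.

\section{Theoretical Analysis}\label{sec:Theory}

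We work under the hypotheses of either theorem, up to the time $t_{\max}=t_1$ or
$t_{\max}=\exp(T_0^{1/10})$ respectively. In both cases
\begin{equation}\label{eq:horizon}
2dt/T(t)\le\tfrac45\log T_0\qquad(t\le t_{\max}).
\end{equation}
Information travels at most two sites per round, so up to time $t_{\max}$ we may
assume $\Omega\le\exp(T_0^{1/9})$. A weight changes by at most $2w/T(t)$ in round
$t$. We write $\mathcal{F}_t$ for the history up to time $t$, and
$\sigma\to\sigma'$ for a single strategy update.

Suppose that all weights are within $2$ of a large number $K$, and put
$q=e^{-K}$. A site whose neighborhood has a majority strategy \emph{errs} if it
does not adopt that strategy. A lone site is \emph{exposed} if it has a paired
neighbor or sees all three strategies. The update rule gives the following facts.
\begin{enumerate}
\item[(P1)] An error has probability $O(q)$, and $O(q^3)$ if the neighborhood is
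constant. Any strategy is adopted with probability $\gtrsim q^3$, and any strategy
present in the neighborhood with probability $\gtrsim q$.
\item[(P2)] A lone site becomes paired with probability $\gtrsim q$, and with
probability $\gtrsim1$ if it is exposed. Two neighbors that agree continue to
agree unless one of them errs.
\end{enumerate}
Let $U$ count the lone sites, $U^\circ$ the exposed ones, and $W$ the walls
between two communities. There are at most $W+2U$ walls, and (P1) and (P2) give
\begin{equation}\label{eq:lone}
\E U'-U\le-cqU-cU^\circ+CqW+Cq^3\Omega .
\end{equation}

\subsection{Near Equality of Bank Values}

Early on, the banks stay close because the strategies mix quickly. Later they
stay close because walls are rare. The first two lemmas supply these facts. Let
$P_K$ be the strategy update with all weights equal to $K$, and let $\nu_K$ be
its stationary law.

\begin{lemma}\label{lem:mix}
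For every $\bar K$ there are $C',c'>0$ such that
$\|P_K^kf-\nu_Kf\|_\infty\le C'e^{-c'k}\|f\|_\infty$ for all $K\in[0,\bar K]$,
all $k$, all cycles, and all functions $f$ of three consecutive sites.
\end{lemma}

\begin{proof}
Consider the Potts measure
\[
\mu(\sigma,\sigma')\propto
\exp\Big(K\sum_x\sum_{y\in\mathcal{N}[x]}\one[\sigma'_x=\sigma_y]\Big)
\]
on a bipartite graph of degree three. It is symmetric in its two layers, and the
conditional law of one layer given the other is $P_K$. So each layer has law
$\nu_K$.

We use \cite[Theorem 1.7]{BCCPSV}. Suppose that a spin system has bounded degree
and that, after conditioning on any set of spins, its one-site marginals are
bounded below and the top eigenvalue of its influence matrix is bounded above.
The theorem then gives
$\Ent_\mu g\le C'(\mu[\Ent_{B_1}g]+\mu[\Ent_{B_2}g])$ for $g\ge0$ and any two
blocks covering the graph. Here $\Ent_B$ is entropy conditional on the spins
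outside $B$, and $C'$ depends only on the three bounds. In our case, under any
conditioning, the pairs $(\sigma_x,\sigma'_x)$ form a one-dimensional Markov
field whose transfer matrices have positive entries of bounded ratio. Influences
therefore decay exponentially with distance, and the hypotheses hold uniformly.

Take the layers as blocks and $g=g(\sigma)$. One term vanishes and the other
equals $\Ent_{\nu_K}g-\Ent_{\nu_K}P_Kg$. Thus $P_K$ contracts relative entropy by
a fixed factor. By Pinsker's inequality, $P_K^kf$ has oscillation at most
$C'\sqrt\Omega\,e^{-c'k}\|f\|_\infty$. If $\Omega>2k+3$, then $P_K^kf$ is the same
function of $2k+3$ sites as on the cycle of length $2k+3$. So we may replace
$\Omega$ by $2k+3$.
\end{proof}

\begin{lemma}\label{lem:crude}
Let $q=e^{-K}$ be small, with $w/T_0\le q^{6/5}$. Put $R=\lceil q^{-1/18}\rceil$
and $n=\lceil R/q\rceil$. Suppose that at some time all weights are within $1$ of
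$K$. Then, whatever the strategies, a given bond is a wall $2n$ rounds later with
probability $O(q^{1/36})$.
\end{lemma}

\begin{proof}
Take the bond $(0,1)$ and the box $[-R,R]$. Let $b$ denote the initial weights.
They change by $O(Rq^{1/5})$ during the $2n$ rounds. Call a round \emph{clean},
\emph{mixed} or \emph{bad} according as none, some but not all, or all of the
sites of the box are lone at its start.

By (P1) and (P2), the number of lone sites in the box has drift at most
$CRq-c\,\one[\text{mixed}]$. So the expected number of mixed rounds is $O(R^2)$.
The bad state is left with probability $\gtrsim q$ per round. It is entered with
probability $O(q)$ from a mixed round and $O(q^2)$ from a clean one. Hence a bad
round occurs among the last $n$ with probability $O(e^{-cR}+R^2q)$.

In each round, independently of the past, draw at most one arrow $y\to x$, with
$x$ in the box and $y=x\pm1$. Give this arrow probability
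$\exp(b_y-b_x-b_{2x-y})\asymp q$. In a clean round we couple the arrow with the
update, so that $x$ copies $y$ if the arrow is drawn and nothing else in the box
changes. This coupling fails with probability $O(R^2q^{6/5})$ per round. In a
mixed round, the probability of an arrow or of an error in the box is $O(Rq)$.
So, outside an event of probability $O(R^3q^{1/5})=O(q^{1/30})$, each of the last
$n$ rounds either performs exactly the copy prescribed by its arrow, or has no
arrow and creates no wall in the box.

Follow the arrows backward through these rounds from sites $0$ and $1$. While the
two paths stay in the box, a wall between them at one time forces a wall between
them at the previous time. So $(0,1)$ is not a wall if the paths meet in the box.
Each path is a martingale in the coordinate $z$ given by
$z(x+1)-z(x)=e^{4K-2b_x-2b_{x+1}}\asymp1$. It leaves the box with probability
$O(qn/R^2)=O(1/R)$. The distance between the paths in this coordinate is a
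non-negative martingale. It starts at $O(1)$, has bounded jumps, and has variance
$\gtrsim q$ per step until it vanishes. By optional stopping, it reaches $\sqrt R$
with probability $O(R^{-1/2})$, and it leaves $(0,\sqrt R)$ in mean time
$O(\sqrt R/q)$. Hence the paths fail to meet with probability $O(R^{-1/2})$.
\end{proof}

\begin{proposition}\label{prop:banks}
Fix $\eta\in(0,10^{-3}]$ and $K_0>0$, on which starred constants may depend here.
There are $\Gamma$ and $a_0\in(0,1)$, depending on $\eta,K_0,\epsilon,\delta$,
such that the following holds for $a\le a_0$ and large $T_0$. Put
$t_0=\lceil\Gamma T_0\rceil$. There is a deterministic $\gamma$, with
$|\gamma|\le C_*T_0$ and $a|\gamma|\le dT_0/4$, such that
\[
K(t)=\frac{2dt+\gamma}{T(t)}
\]
satisfies $K(t_0)\ge K_0$ and, with probability at least $1-\exp(-T_0^{1/8})$,
\begin{equation}\label{eq:equal}
|b_x(t)-K(t)|\le\eta\qquad\text{for all $x$ and all $t_0\le t\le t_{\max}$.}
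\end{equation}
\end{proposition}

\begin{proof}
We use Azuma's inequality in the following form. Let $y_u\in[0,1]$ be adapted and
$n\le t$. Splitting the sum into residue classes modulo $n$ gives
\begin{equation}\label{eq:azuma}
\Pr\Big[\Big|\sum_{n\le u\le t}\big(y_u-\E[y_u\mid\mathcal{F}_{u-n}]\big)\Big|
\ge z\Big]\le2n\,e^{-cz^2/(tn)} .
\end{equation}

First consider $t\le t_0$. Let $F(K)$ be the mean income of a site under $\nu_K$.
The two sites of a bond earn $2d$ or $w$ from it in total, so $2\le F\le2w$. Set
$\bar B(0)=0$ and $\bar B(u+1)=\bar B(u)+F(\bar B(u)/T(u))$, and let
\[
H(u)=T_0^{-1}\max_x\max_{i\le u}|B(x,i)-\bar B(i)| .
\]
Take $n=\lceil T_0^{1/4}\rceil$. During the $n$ rounds before time $u$, all
weights are within $H(u-n)+C_*n/T_0$ of $K=\bar B(u)/T(u)$. Replace these $n$
updates by $P_K$, one at a time. If $f$ is the income of $x$, then $P_K^kf$
depends on $2k+3$ sites and has oscillation at most $C_*e^{-c_*k}$, by
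Lemma~\ref{lem:mix}. Summing over $k$ gives
\[
\big|\E[f(\sigma(u))\mid\mathcal{F}_{u-n}]-F(K)\big|\le C_*\big(H(u)+n/T_0\big).
\]
Apply \eqref{eq:azuma} with $z=T_0^{3/4}$ at all sites and times. Outside an
event of probability $\exp(-c_*T_0^{1/4})$, we get
$H(t)\le C_*T_0^{-1/4}+C_*T_0^{-1}\sum_{u<t}H(u)$. Gronwall's inequality gives
$H(t_0)\le C_*T_0^{-1/4}$. Put $\gamma=\bar B(t_0)-2dt_0$. For small $a_0$ we have
$a|\gamma|\le dT_0/4$ and $T(t_0)\le2T_0$. Then $K(t)$ is increasing and
$K(t_0)\ge\Gamma$.

Now consider $t\ge t_0$, and write $q_u=e^{-K(u)}$. By \eqref{eq:horizon},
$q_u\ge c_*T_0^{-4/5}$. So Lemma~\ref{lem:crude} applies, and its delay is less
than $n=\lceil T_0^{0.86}\rceil$. If \eqref{eq:equal} holds at time $u-n$, the
weights stay within $1$ of $K(u)$ until time $u$. In that case a given bond is a
wall at time $u$ with probability $O(q_u^{1/36})$, conditionally on
$\mathcal{F}_{u-n}$. Apply \eqref{eq:azuma} to the wall indicators from time
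$t_0+n$ on, with $z=\eta T(t)/(8w)$. By \eqref{eq:horizon}, the exceptional
probability, summed over all bonds and times, is at most
$\exp(-c_*T_0^{0.14}/\log T_0)$. The income of a site differs from $2d$ by at
most $w$ per adjacent wall. So, outside the exceptional events, if
\eqref{eq:equal} holds before time $t$ then
\[
|b_x(t)-K(t)|\le o(1)+\frac\eta4+\frac{Cw}{T(t)}\sum_{u=t_0}^tq_u^{1/36}.
\]
Since $K(u)\ge\max\{\Gamma,2d(u-t_0)/T(t)\}$, the last term is
$O(we^{-\Gamma/72})$. For large $\Gamma$, induction on $t$ gives
\eqref{eq:equal}.
\end{proof}

From now on $\eta$ is a small absolute constant and $K_0$ is large in terms of
$\eta$ and $w$. The absolute constants below do not depend on either, so $\eta$
and $K_0$ can be chosen after them. We assume $a\le a_0$ and write
$q_t=e^{-K(t)}$ and $h_x(t)=b_x(t)-K(t)$. For $t_0\le t\le t_{\max}$,
\begin{equation}\label{eq:K}
c_*T_0^{-4/5}\le q_t\le\eta,\qquad
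K(t+1)-K(t)\asymp\frac1\tau\Big(\frac{T_0}{T(t)}\Big)^2 .
\end{equation}

If \eqref{eq:equal} is about to fail, we freeze all the $h_x$ at their current
values and continue with the weights $K(t)+h_x$. This preserves translation
invariance. It changes probabilities by at most $\exp(-T_0^{1/8})$, which is
negligible in every estimate below. So we may assume that \eqref{eq:equal} always
holds.

Let $\iota_x(u)$ indicate that $x$ touches a wall at time $u$. Before freezing,
$|T(u+1)h_x(u+1)-T(u)h_x(u)|\le2w\iota_x(u)$. It follows that, in all cases,
\begin{align}
|h_x(u+1)-h_x(u)|&\le\big(a+2w\iota_x(u)\big)/T(u),\label{eq:step}\\
\sum_{u=v}^{t-1}|h_x(u+1)-h_x(u)|&\le\eta+4w\sum_{u=v}^{t-1}\iota_x(u)/T(u).
\label{eq:variation}
\end{align}
For \eqref{eq:variation}, note that the rise in temperature can only move $h_x$
toward zero.

\subsection{Motion of Community Boundaries}

Consider one update $\sigma\to\sigma'$ with $|b_x-K|\le\eta$ and $q=e^{-K}$. We
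define a corrected length, called mass, whose expected loss is very small in every
configuration. Give site $x$ the length
\begin{equation}\label{eq:r}
r_x=\frac{\exp(b_{x-1}+3b_x+b_{x+1}-5K)}{1+(e^{b_{x-1}}+e^{b_{x+1}})^{-1}}
=1+O(\eta).
\end{equation}
We have $0.99\le r_x\le1.01$. Let $L\le\infty$ be large, and let $\phi>0$ be a
test function with
\[
|\phi_{x\pm1}-\phi_x|\le2\phi_x/L,\qquad
|\phi_{x+1}-2\phi_x+\phi_{x-1}|\le2\phi_x/L^2 .
\]
Put $\zeta=C_1(q+1/L)$, where $C_1$ is a large absolute constant. We take $q$ and
$1/L$ so small that $\zeta\le10^{-3}$.

A \emph{hole} is a lone site $x$ such that $x\pm1$ and $x\pm2$ all play the same
strategy. It is \emph{deep} if $x\pm3$ also play that strategy. Its penalty
$\zeta_x$ is $\zeta^2$ if it is deep and $\zeta$ otherwise. An
$s$-\emph{territory} is a maximal interval made of $s$-communities and the holes
between them. Distinct territories are disjoint. An $s$-\emph{patch} is a
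subinterval of an $s$-territory whose first two and last two sites play $s$. A
territory that fills the cycle has no ends and also counts as a patch.

Suppose that the right end of an $s$-patch is site $0$. Its \emph{credit} is
\[
\chi_0=\begin{cases}
0&\text{if $\sigma_1=s$ or $\sigma_1=\sigma_2$,}\\
r_1(1-\zeta)&\text{if $\sigma_1\ne s=\sigma_2$,}\\
r_1(\pi_1-\zeta)&\text{if $s,\sigma_1,\sigma_2$ are distinct and $\sigma_3=\sigma_2$,}\\
1/4&\text{if $s,\sigma_1,\sigma_2$ are distinct and $\sigma_3\ne\sigma_2$,}
\end{cases}
\]
where $\pi_x=e^{b_{x-1}}/(e^{b_{x-1}}+e^{b_{x+1}})$. Credits at other ends are
defined by translation and reflection. The credit anticipates the capture of a
lone neighbor. The \emph{mass} of a patch $J$ is
\[
m(J)=\sum_{x\in J}\phi_xr_x-\sum_{\text{holes }x\in J}\phi_x\zeta_x
+\sum_{\text{ends }x\text{ of }J}\phi_x\big(\chi_x-\tfrac34\big).
\]
Note that $m(J)\ge0.2\sum_{x\in J}\phi_x$.

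Mass is \emph{superadditive}: disjoint patches in a territory have total mass at
most that of the territory. To see this, first join consecutive patches. If they
are adjacent, both credits vanish and we remove two negative terms. Otherwise each
removed end term is at most $0.26\phi_x$, which is less than half the contribution
of the neighboring site of the gap. Then extend the patch to the ends of the
territory. If this loses a non-zero credit, it crosses a hole and so gains at
least three sites.

For an $s$-territory $I$ of $\sigma$, let $I^+$ be $I$ extended by one site at
each end. These intervals are disjoint for fixed $s$. Let $m'(I)$ be the total
mass of the maximal $s$-patches of $\sigma'$ contained in $I^+$. Each such patch
meets $I$. All definitions are local, so changing one value $\sigma'_x$ changes
$m'(I)$ by $O(\phi_x)$. An end of $I$ is \emph{plain} if the next three sites
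outside $I$ agree with each other.

\begin{lemma}\label{lem:mass}
For every configuration and every territory $I$,
\begin{multline*}
\E m'(I)-m(I)\ge cq\sum_{\textup{non-plain ends}}\phi_x
+c\zeta^2\sum_{\textup{holes}}\phi_x\\
-C\Big(q^3+\frac{\eta q}L\Big)\sum_{\textup{plain ends}}\phi_x
-C\Big(q^5+\frac q{L^2}\Big)\sum_{x\in I}\phi_x .
\end{multline*}
\end{lemma}

\begin{proof}
Until the last paragraph of the proof, implied constants do not depend on $C_1$.
Every site of $I$ has majority strategy $s$. Call the sites of $I$ other than its
ends \emph{inner}. Let $\sigma''$ be $\sigma'$ with all inner sites reset to $s$.
In $\sigma''$ the old holes are filled, so their penalties are refunded.

We first bound the cost of restoring the inner errors. Call an inner error at $x$
\emph{isolated} if $[x-2,x+2]\subset I$ and no other site of $I$ within distance
$3$ errs. Restore the other errors first, at cost $O(\phi_x)$ each. An isolated
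error then only makes a hole. It costs at most $\zeta\phi_x$, and only
$\zeta^2\phi_x$ if $[x-3,x+3]\subset I$. In units of the local value of $\phi$,
(P1) gives the following expected costs.
\begin{itemize}
\item Errors within distance $1$ of a deep hole cost $O(q\zeta+q^2)$.
\item Errors within distance $1$ of any other hole cost $O(q)$.
\item The remaining errors cost $O(q^3\zeta^2+q^6)$ per site, $O(q^4)$ per hole
and $O(q^3)$ per end.
\end{itemize}
For large $C_1$, the cost charged to a hole is at most half of its refund.

Next consider an end, say a right end at $0$, and normalize $\phi_0=1$. Let $z$ be
the largest of $-1,0,1$ such that $\sigma'_x=s$ for $0\le x\le z$. Put
\[
Y=\sum_{0\le x\le z}\phi_xr_x+\phi_z\big(\chi_z(\sigma')-\tfrac34\big)
-r_0-\big(\chi_0(\sigma)-\tfrac34\big).
\]
If $|I|\ge4$, the mass in $\sigma''$ is exactly $m(I)$, plus the refunds, plus the
two values of $Y$. There are three cases.

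\paragraph{Case 1:} Site $1$ is lone. Up to a term $O(q+1/L)$ in $\E Y$, we may
assume that no nearby site errs and that $\phi$ is constant. If $\sigma_2=s$, then
site $1$ adopts $s$ and $Y\ge r_1\zeta$. Otherwise site $1$ adopts $s$, $\sigma_1$
or $\sigma_2$ with probabilities proportional to $e^{b_0}$, $e^{b_1}$ and
$e^{b_2}$. If $\sigma_3=\sigma_2$, the mean of $Y$ is at least
\[
r_1\frac{e^{b_0}-(e^{b_0}+e^{b_2})(\pi_1-\zeta)}{e^{b_0}+e^{b_1}+e^{b_2}}
\ge0.6\,\zeta .
\]
If $\sigma_3\ne\sigma_2$, it is at least $0.33r_1-1/4>0.07$. For large $C_1$ we
conclude that $\E Y\ge\zeta/2$.

\paragraph{Case 2:} The end is plain. Let $\sigma_1=\sigma_2=\sigma_3=s'$, and
let $s''$ be the third strategy. Put
\[
f_0=e^{b_1-b_0-b_{-1}},\quad g_0=e^{-b_0-b_{-1}},\quad
f_1=e^{b_0-b_1-b_2},\quad g_1=e^{-b_1-b_2}.
\]
First take $\phi$ constant. The table gives the outcomes, their probabilities
relative to the first outcome, and lower bounds for $Y$.
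\[
\begin{array}{c|c|c}
(\sigma'_0,\sigma'_1)&\text{relative probability}&\text{lower bound for }Y\\ \hline
(s,s')&1&0\\
(s,s)&f_1&r_1\\
(s',s')&f_0&-r_0\\
(s',s)&f_0f_1&-r_0\zeta\\
(s,s'')&g_1&r_1(\pi_1-\zeta)\\
(s'',s')&g_0&-r_0(1-\pi_0+\zeta)
\end{array}
\]
The last two rows assume that sites $2$ and $3$ do not err. Everything omitted has
probability $O(q^3)$. The lengths \eqref{eq:r} were chosen so that
\begin{equation}\label{eq:cancel}
r_1(f_1+g_1\pi_1)=e^{2b_0+2b_1-5K}=r_0\big(f_0+g_0(1-\pi_0)\big).
\end{equation}
So the terms of order $q$ and $q^2$ cancel, and $\E Y\ge-O(\zeta q^2)$.

For general $\phi$, the second row gains $(r_1-\frac34)(\phi_1-\phi_0)$ and the
third gains $\frac34(\phi_0-\phi_{-1})$. Both rows have probability
$q(1+O(\eta))$. The other corrections contribute $O(q^2/L)$. Hence
\[
\E Y\ge q(\phi_1-\phi_0)-O\big(\zeta q^2+\eta q/L+q/L^2\big).
\]

\paragraph{Case 3:} $\sigma_1=\sigma_2\ne\sigma_3$. The second and third rows of
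the table still apply, and they cancel up to $O(q^2+q/L)$. With probability at
least $q/2$, the first outcome occurs and site $2$ errs. The new credit is then at
least $1/4$. Hence $\E Y\ge q/10$.

\medskip
It remains to treat $|I|\le3$, where the expression $m(I)+Y_{\rm left}+Y_{\rm right}$
need not equal the mass in $\sigma''$. It is still exact unless both ends err
(when $|I|=3$) or at least one end errs (when $|I|=2$). If an end is in Case 1,
the resulting loss $O(q)$ is absorbed by its gain $\zeta/2$. Suppose that neither
end is in Case 1. If the erring ends copy their outer neighbors, exactly one site
of $I$ keeps $s$, and there is no other error nearby, then the expression is at
most $1.01-\frac32+O(1/L)<-0.4$. The true mass is non-negative. For $|I|=3$, the
expression is therefore too large only with probability $O(q^3)$. For $|I|=2$, it
is too large with probability $O(q^2)$, and too small by at least $0.4$ with
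probability $\gtrsim q$. So short territories cost at most a further $O(q^3)$ per
end.

Finally, in Cases 1 and 3 the gain exceeds $q(\phi_1-\phi_0)+cq$. Summed over both
ends, the outward differences $\phi_1-\phi_0$ give
$\sum_{x\in I}(\phi_{x+1}-2\phi_x+\phi_{x-1})\ge-2L^{-2}\sum_{x\in I}\phi_x$. With
$C_1$ now fixed, $\zeta q^2\lesssim q^3+\eta q/L$ and
$q^3\zeta^2\lesssim q^5+q/L^2$. The lemma follows.
\end{proof}

We also need the fact that a plain end fluctuates. In the notation of Case 2:
\begin{enumerate}
\item[(F)] Suppose that sites $-1,0,2,3$ do not err. Then changing $\sigma'_1$
from $s'$ to $s$ raises $m'(I)$, and the total mass of the $s$-territories of
$\sigma'$, by at least $0.9\phi_0$. It does not change $m'$ of any other
$s$-territory.
\end{enumerate}
Indeed, one site is added, and the credits facing the pair
$\sigma'_2=\sigma'_3$ vanish before and after the change.

\subsection{Loss of Boundaries}

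In the next two propositions we fix times $t_0\le v<t\le t_{\max}$ with
$T(t)\le5T(v)$. Sums over $u$ run over $v\le u<t$. We split the passage from $u$
to $u+1$ into a \emph{parameter step}, in which the weights and $q$ take their new
values, and the strategy update. Put $\omega_u=a/T(u)+q_u-q_{u+1}$. Then
\[
\sum_u\omega_u\lesssim1,\qquad\omega_u\lesssim w/T(u),\qquad
q_{u+1}=(1+o(1))q_u .
\]

\begin{proposition}\label{prop:upper}
Let $Q=\sum_uq_u$. If $1\le Q\lesssim q_v^{-4}$ and $\sqrt Q\le\Omega/4$, then
$\rho(t)\lesssim Q^{-1/2}$.
\end{proposition}

\begin{proof}
Use masses with $\phi\equiv1$ and $L=\infty$. A large territory is often split by
a short-lived new community, so we keep its pieces together in one \emph{class}.
At time $v$, each territory is a class. A new territory \emph{descends} from $I$
if it contains a patch counted in $m'(I)$. The new classes form the finest
partition in which all descendants of each old class lie together.

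Each class has a single strategy, and the classes form a non-crossing partition of
the cyclically ordered territories. To check the latter by induction, mark one
site of $I$ in each patch counted in $m'(I)$. The old classes partition the marks
without crossings. The marks in a new territory are consecutive, and merging
blocks that contain consecutive marks creates no crossing. A non-crossing
partition with $k$ blocks has at most $2k$ adjacent pairs in different blocks. So
$W\le2k$, where $k$ is the number of classes.

Let $\ell_u^2=\ell_{\min}^2+c_1\sum_{i=u}^{t-1}q_i$, where $\ell_{\min}$ is a
large constant and $c_1$ a small one. Let $\Phi(z)=z-z^2/2$ for $0\le z\le1$, and
$\Phi(z)=1/2$ for $z\ge1$. Put $D=\sum_xr_x-\sum_Im(I)$. An end term is positive
only next to a lone site outside all territories, and is then at most $0.26$.
Hence $0\le D\lesssim W+U$. With $\ell=\ell_u$, define
\[
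V=\sum_{\mathcal{C}}\Phi\big(m(\mathcal{C})/\ell\big)+\frac D\ell
+\frac U{\ell^{5/2}}
=\frac1\ell\sum_xr_x-\sum_{\mathcal{C}}G\big(m(\mathcal{C})\big)
+\frac U{\ell^{5/2}} .
\]
Here $m(\mathcal{C})$ is the total mass of the class $\mathcal{C}$, and
$G(m)=m/\ell-\Phi(m/\ell)$. The function $G$ is increasing and convex with
$G(0)=0$, and hence superadditive. Call a class \emph{small} if its mass after the
parameter step is at most $\ell-1$. Let $k_1$ count the small classes. There are
$O(V)$ other classes, so
\begin{equation}\label{eq:W}
W\le2k_1+CV .
\end{equation}

Consider the parameter step. By \eqref{eq:step}, each mass changes by a factor
$1+O(\omega_u)$, apart from changes near walls whose total is $O(w(W+U)/T(u))$.
The latter also bounds the change in $D$. By \eqref{eq:horizon},
$\ell^2\lesssim qT(u)\log T_0$. Since $qT(u)\ge c_*T_0^{1/5}$, this gives
$w/(T(u)\ell)=o(q\ell^{-5/2})$. Replacing $\ell_u$ by $\ell_{u+1}$ raises
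$\Phi(m/\ell)$ by at most $2c_1q\ell^{-2}(1-m/\ell_u)_+$, which is $O(q\ell^{-3})$
if the class is not small. In total, $V$ rises by at most
\[
C(\omega_u+q\ell^{-3})V+2c_1q\ell^{-2}k_1
+\big(C\ell^{-1/2}+o(1)\big)q\ell^{-5/2}(W+U).
\]

Now consider the update. By the superadditivity of mass and of $G$, the new value
of $\sum G$ is at least $\sum_{\mathcal{C}}G(m'(\mathcal{C}))$, summed over the
old classes. For each class write
\[
G(m')=G(m)+G'(m)(m'-m)+\text{(a non-negative remainder)}.
\]
Since $0\le G'\le1/\ell$, the negative terms in Lemma~\ref{lem:mass} cost
$O((q^3W+q^5\Omega)/\ell)$ in total. Each small class has an end, and it
contributes a gain $\gtrsim q\ell^{-2}$. If the end is not plain, this follows
from Lemma~\ref{lem:mass} and $G'(m)=m/\ell^2\ge0.4\ell^{-2}$. If the end is
plain, (F) gives $|m'-m|\ge0.45$ with probability $\gtrsim q$, and the remainder
is then at least $0.1\ell^{-2}$.

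Add these estimates and use \eqref{eq:lone}. For large $\ell_{\min}$, the terms
containing $U$ have negative sum. For small $c_1$ we obtain
\[
\E[V_{u+1}\mid\mathcal{F}_u]-V_u\le C(\omega_u+\psi_u)V_u+C\psi_uW
-cq\ell^{-2}k_1+Cq^2\psi_u\Omega,
\]
where $\psi_u=q^3/\ell+q\ell^{-5/2}$. The ratio of $\psi_u$ to $q\ell^{-2}$ is at
most $q_v^2\ell_v+\ell_{\min}^{-1/2}$. This is small by the hypothesis on $Q$ and
the choice of $c_1$, $\ell_{\min}$ and $K_0$. So after substituting \eqref{eq:W},
we may drop the terms containing $k_1$. Comparison with integrals gives
$\sum_u\psi_u\lesssim q_v^2\ell_v+1\lesssim1$. Since $V_v\lesssim\Omega/\ell_v$,
Gronwall's inequality yields
\[
\E V_t\lesssim\Omega(1/\ell_v+q_v^2)\lesssim\Omega Q^{-1/2}.
\]
At time $t$ we have $\ell=\ell_{\min}$, so the number of walls is at most
$2k+2U\lesssim V_t$.
\end{proof}

\subsection{Creation of Boundaries}

For the opposite bound we follow the amount of each strategy in a window. Let
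$L\le\Omega$ be large, and take
$\phi_x=\sum_{j\in\mathbb{Z}}\operatorname{sech}((x+j\Omega)/L)$. This is an
admissible test function, and $\phi_x\asymp e^{-|x|/L}$, where $|x|$ is the
distance to $0$ on the cycle. With a small absolute constant $c_0$, put
\[
X^s=\frac1L\sum_x\phi_x\one[\sigma_x=s],\qquad
M^s=\frac1L\sum_{s\text{-territories }I}m(I)+c_0q^2X^s .
\]
Both are non-negative and $O(1)$, and $\sum_sX^s$ is a constant of order one.
Writing $\bar\iota=L^{-1}\sum_x\phi_x\iota_x$, we have
\begin{equation}\label{eq:MX}
|M^s-X^s|\lesssim\eta X^s+\bar\iota,\qquad\E\bar\iota\lesssim\rho .
\end{equation}

\begin{lemma}\label{lem:window}
Let $M=M^s$, and let $\sum'$ denote a sum over the plain ends of $s$-territories.
In a strategy update,
\begin{align*}
\E M'-M&\ge cq^5-C\Big(q^5+\frac q{L^2}\Big)M
-C\Big(\frac{q^3}L+\frac{\eta q}{L^2}\Big)\sum\nolimits'\phi_x,\\
\Var M'&\ge\frac{cq}{L^2}\sum\nolimits'\phi_x^2 .
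\end{align*}
\end{lemma}

\begin{proof}
Sum Lemma~\ref{lem:mass} over the $s$-territories and use superadditivity. We
account for the term $c_0q^2X^s$ site by site, in units of $\phi_x/L$.
\begin{itemize}
\item A site that does not play $s$ gains $\gtrsim q^5$, by (P1).
\item A paired $s$-site loses $O(q^5)$, or $O(q^3)$ if it is an end or is next to
a hole. These losses fit within the terms of Lemma~\ref{lem:mass}.
\item A lone $s$-site within distance $3$ of an $s$-territory loses at most
$c_0q^2$. It faces a non-plain end, which gains $\gtrsim q$.
\item Any other lone $s$-site $x$ also loses at most $c_0q^2$. With probability
$\gtrsim q^2$, both $x$ and $x+1$ adopt $s$. They then form a patch, disjoint from
the intervals $I^+$ and from the other patches of this kind. For small $c_0$ the
net gain is $\gtrsim q^2$.
\end{itemize}
So every site outside the $s$-territories gains $\gtrsim q^5$. The sites inside
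them have $L^{-1}\sum\phi_x\lesssim M$. This proves the first inequality.

By independence, $\Var M'\ge\sum_x\Var\E[M'\mid\sigma'_x]$. By (F), the site just
outside a plain end contributes $\gtrsim q\phi_x^2/L^2$ to this sum.
\end{proof}

We also need an upper bound on fluctuations. Let $\alpha_x$ be the probability
that two independent copies of $\sigma'_x$ differ. Suppose that changing
$\sigma'_x$ changes the functions $F_1,F_2$ by at most
$\partial_xF_1,\partial_xF_2$. Revealing the sites one at a time gives
\begin{equation}\label{eq:cov}
|\Cov(F_1,F_2)|\le\sum_x\alpha_x\,\partial_xF_1\,\partial_xF_2 .
\end{equation}
We may take $\partial_xM^s\lesssim\phi_x/L$. Unless $x$ is exposed,
$\alpha_x\lesssim q^3+q\iota_x$. Summing \eqref{eq:lone} over time bounds the
number of exposed sites, and translation invariance then gives
\begin{equation}\label{eq:activity}
\sum_u\E\alpha_x(u)\lesssim1+\sum_u\big(q_u\rho(u)+q_u^3\big)
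\end{equation}
over any time interval in $[t_0,t_{\max}]$.

\begin{proposition}\label{prop:lower}
Put $L^2=\sum_uq_u$ and $\kappa=q_v^2L$, and suppose that
$\sum_uq_u^5\gtrsim\kappa^2$. There is an absolute $\xi\in(0,1)$ with the
following property. Suppose that $\eta\le\kappa_0\le\kappa\le1$, that
$\rho(u)\le\xi/L$ for $v\le u\le t$, and that $wK(t)/L$ and $L/\Omega$ are small
enough in terms of $\kappa_0$. Then $p_t(j)\gtrsim\kappa_0^2$ for some
$0<j\le C(\kappa_0)L$, and $\lambda(t)\le C(\kappa_0)L$.
\end{proposition}

\begin{proof}
Let $\Psi^s=M^s+(M^s)^2$. The square makes the fluctuation of an end compensate
for its possible negative drift. We have $q^5\le q/L^2$ and
$q^3/L\le\kappa q/L^2$. So Lemma~\ref{lem:window} gives
\[
\E(\Psi^s)'\ge\big(1-Cq/L^2\big)\Psi^s+cq^5-\mathcal{E},\qquad
\mathcal{E}=\frac q{L^2}\sum_x\iota_x\,(C\kappa\phi_x-c\phi_x^2)_+ .
\]
Only sites with $\phi_x\lesssim\kappa$ contribute to $\mathcal{E}$. Hence
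$\E\mathcal{E}\lesssim\kappa^2q\rho/L$, and
$\sum_u\E\mathcal{E}\lesssim\xi\kappa^2$.

Let a hat denote translation of the window by $\lceil RL\rceil$, where $R$ is
large, and put $Z=\sum_{s\ne s'}\Psi^s\hat\Psi^{s'}$. All factors are non-negative
and bounded. So in a strategy update,
\[
\E Z'\ge\big(1-Cq/L^2\big)Z+cq^5\sum_s\Psi^s-C(\mathcal{E}+\hat{\mathcal{E}})
-\frac C{L^2}\sum_x\alpha_x\phi_x\hat\phi_x ,
\]
where the last term comes from \eqref{eq:cov}. We have
$\sum_x\phi_x\hat\phi_x\lesssim Le^{-R/2}$, and the right side of
\eqref{eq:activity} is $O(L)$. So the last term contributes $O(e^{-R/2})$ in
expectation over the whole interval. By \eqref{eq:MX}, $\E\sum_s\Psi^s\gtrsim1$.

By \eqref{eq:step}, a parameter step changes $M^s$ by
$O(\omega_uM^s+w\bar\iota/T(u))$. Since $\sum_u1/T(u)\lesssim K(t)$, the second
part contributes $O(wK(t)/L)$ in total. The product of all the factors
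$1-Cq/L^2$ and $1-C\omega_u$ is $\gtrsim1$. Therefore
\[
\E Z_t\ge c\kappa^2-C\big(\xi\kappa^2+e^{-R/2}+wK(t)/L\big)\gtrsim\kappa_0^2,
\]
if $\xi$ is small and $R=R(\kappa_0)$ is large. On the other hand, \eqref{eq:MX}
gives
\[
\E Z_t\lesssim\rho(t)+L^{-2}\sum_{x,y}\phi_x\hat\phi_y\,p_t(x-y).
\]
The term $\rho(t)$ and the terms with $|x-y|>C(\kappa_0)L$ are negligible. This
gives the required $j$, and \eqref{eq:basic} gives the bound on $\lambda(t)$.
\end{proof}

\section{Asymptotic Behavior}\label{sec:Asymptotics}

\subsection{Community Sizes and Scaling}

The next statement covers both a fixed temperature and the early part of a ramp.

\begin{proposition}\label{prop:cooling}
Let $t_0+2\tau\le t\le t_{\max}$ with $T(t)\le5T_0$, and put
$\Lambda(t)=\min\{q_t^{-2},\tau^{2/5}\}$. Then
$\lambda(t)\asymp1/\rho(t)\asymp\Lambda(t)$, and $p_t(j)\gtrsim1$ for some
$0<j\lesssim\Lambda(t)$.
\end{proposition}

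\begin{proof}
By \eqref{eq:K}, the increments of $K$ are of order $1/\tau$. So for
$t_0\le v<t$,
\begin{equation}\label{eq:geom}
\sum_{u=v}^{t-1}q_u^k\asymp q_v^k\min\{t-v,\tau\}\qquad(k=1,5).
\end{equation}
Let $t'\le t$ be the last time with $q_{t'}^{-5}\le\tau$, and put
$v'=t'-\lfloor q_{t'}^{-5}\rfloor$. Then $q_{v'}^{-2}\asymp\Lambda(t)$ and
$\sum_{u=v'}^{t-1}q_u\asymp\Lambda(t)^2$. Proposition~\ref{prop:upper} gives
$\rho(t)\lesssim1/\Lambda(t)$. This argument needs only $t\ge t_0+\tau$, so it
also gives $\rho(u)\lesssim1/\Lambda(u)\asymp1/\Lambda(t)$ for $v'\le u\le t$.

Let $\xi'$ be a small absolute constant. Let $v$ be the last time for which
$L^2=\sum_{u=v}^{t-1}q_u\ge(\xi'\Lambda(t))^2$. Then $v\ge v'$, $\kappa\le1$, and
$\rho(u)\le\xi/L$ on $[v,t]$. By \eqref{eq:geom}, $\sum_uq_u^5\asymp\kappa^2$. If
$t'=t$, then $\kappa\ge q_t^2L\ge\xi'$. Otherwise \eqref{eq:geom} gives
$q_v\gtrsim L^2/\tau$, so that $\kappa\gtrsim L^5/\tau^2\ge(\xi')^5$. Finally,
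$wK(t)/L$ and $L/\Omega$ are small when $K_0$ and $T_0$ are large. So
Proposition~\ref{prop:lower} applies with an absolute $\kappa_0$. Together with
\eqref{eq:basic}, it gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(i) and (ii)]
For $t\le t_0+2\tau$ the weights are at most $C_*$. Every pattern on three sites
then has probability at least $c_*$, so both sides of (i) are $\asymp_*1$. For
later times use Proposition~\ref{prop:cooling} and $q_t\asymp_*e^{-t/\tau}$. Since
$q_{t_1}\asymp_*T_0^{-4/5}$, we have $\Lambda(t_1)=\tau^{2/5}$ for large $T_0$.
This gives (ii).
\end{proof}

\subsection{Probability of Stationarity}

After time $t_1$ the banks need not remain close. We show directly that a boundary
advances into new ground only slowly.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(iii)]
We may assume $k\le\tau^{2/5}$. Put $R=\lceil T_0^{3/10}\rceil$ and
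$J=[-R,k+R+1]$. By Propositions~\ref{prop:banks} and~\ref{prop:cooling}, outside
an event of probability $O((k+R)\tau^{-2/5})$, the interval $J$ has a single
strategy at time $t_1$ and the weights in and next to $J$ satisfy
\eqref{eq:equal}. From then on, remove an endpoint from $J$ whenever it changes
strategy. Stop if an interior site changes or if $R$ sites have been removed from
one side.

An interior site has earned $2d$ in each round since $t_1$. So the probability
that one ever changes is $O(|J|q_{t_1}^3\tau)\le C_*T_0^{-1}$.

Consider the right side; the left is symmetric. Let $\vartheta_x$ be the time at
which $x$ is removed, with $\vartheta_x=t_1$ for sites initially outside $J$.
Suppose that $x$ is the endpoint at the start of round $u$. Since $t_1$, site
$x-1$ has earned $2d$ per round. Sites $x$ and $x+1$ did the same until time
$\vartheta_{x+2}$. Afterwards $x$ earned at least $d$ per round and $x+1$ at most
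$2w$. So $x$ changes in round $u$ with probability at most
\begin{equation}\label{eq:erode}
2e^{b_{x+1}-b_x-b_{x-1}}\lesssim q_{t_1}
\exp\Big(-\frac{2d(u-t_1)-(2w-d)(u-\vartheta_{x+2})}{T_0}\Big).
\end{equation}
Call the removal of $x$ \emph{early} if
$(2w-d)(\vartheta_x-\vartheta_{x+2})\le d(\vartheta_x-t_1)$. By \eqref{eq:erode},
the expected number of early removals is $O(q_{t_1}\tau)\le C_*T_0^{1/5}$. Every
other removal satisfies
\[
\vartheta_{x+2}-t_1<\Big(1-\frac d{2w-d}\Big)(\vartheta_x-t_1).
\]
So there are at most $C_*T_0^{1/5}$ of these by time $\exp(T_0^{1/5})$. By
Markov's inequality, $R$ removals occur by that time with probability at most
$C_*T_0^{-1/10}$. If $2w<3d$, the numerator in \eqref{eq:erode} is always at least
$(3d-2w)(u-t_1)$. The expected number of all removals, over all time, is then at
most $C_*T_0^{1/5}$. This proves the statement about the players $1,\dots,k$.

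It follows that $\rho(t)=o(1)$ and $p_t(j)\ge p_{t_1}(j)-o(1)$ throughout the
period. With $j$ from Proposition~\ref{prop:cooling}, \eqref{eq:basic} gives
$\lambda(t)\lesssim\tau^{2/5}$.
\end{proof}

\subsection{Effects of a Linear Temperature Increase}

\begin{proof}[Proof of Theorem~\ref{thm:ramp}]
If $a>a_0$, the weights never exceed $2w/a_0$, and both sides of \eqref{eq:ramp}
are $\asymp_*1$. So let $a\le a_0$, and put $\bar q=e^{-2d/a}\ge T_0^{-4/5}$. We
have
\begin{equation}\label{eq:approach}
0\le\frac{2d}a-K(u)=\frac{2dT_0-a\gamma}{aT(u)}
\le\frac98\cdot\frac{2d}a\cdot\frac{T_0}{T(u)} .
\end{equation}
Let $t''=T_0\log^3T_0$. By \eqref{eq:approach}, $q_u=(1+o(1))\bar q$ for
$u\ge t''/2$. For $u\ge t''$, apply Proposition~\ref{prop:upper} to the last
$\lfloor\min\{u/2,\bar q^{-5}\}\rfloor$ rounds. This gives
\begin{equation}\label{eq:late}
\rho(u)\lesssim1/\bar\Lambda(u),\qquad
\bar\Lambda(u)=\min\{(u\bar q)^{1/2},\bar q^{-2}\}.
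\end{equation}
By \eqref{eq:basic}, $\lambda(t)\gtrsim\bar\Lambda(t)$, which is the lower bound
in \eqref{eq:ramp}. For the upper bound, let $\theta$ be a small absolute
constant, to be chosen in the second case below.

\paragraph{Case 1:} $t\bar q^5\ge\theta$. New communities are still being created.
Let $v$ be the last time for which
$L^2=\sum_{u=v}^{t-1}q_u\ge(\xi'\bar\Lambda(t))^2$, with $\xi'$ small. Then
$v\ge t/2$, $\sum_uq_u^5\asymp\kappa^2$ and $\xi'\sqrt\theta\lesssim\kappa\le1$.
By \eqref{eq:late}, $\rho(u)\le\xi/L$ on $[v,t]$. The quantities $wK(t)/L$ and
$L/\Omega$ are small when $K_0$ and $T_0$ are large.
Proposition~\ref{prop:lower} gives $\lambda(t)\lesssim\bar\Lambda(t)$.

\paragraph{Case 2:} $t\bar q^5<\theta$. We show that the diversity created during
the initial cooling survives. Here $t\le T_0^4$, $t\bar q\ge T_0^{6/5}$ and
$2d/a\ge\frac25\log T_0$. Let $t'$ be the first time with
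$K(t')\ge\frac3{10}\log T_0$. By \eqref{eq:approach}, $T(t')\le5T_0$. So
Proposition~\ref{prop:cooling} gives some $j\lesssim\tau^{2/5}$ with
$p_{t'}(j)\gtrsim1$.

Use a window of width $L=R(t\bar q)^{1/2}$, where $R$ is a large absolute
constant. Then $j\le L\le\Omega$. Put
\[
\Pi(u)=\E\sum_{s\ne s'}X^s(u)X^{s'}(u)=L^{-2}\sum_{x,y}\phi_x\phi_y\,p_u(x-y).
\]
We have $p_{t'}(j)\le p_{t'}(x-y)+p_{t'}(x+j-y)$ and $\phi_{x+j}\asymp\phi_x$.
Hence $\Pi(t')\ge c_2$, where $c_2>0$ does not depend on $R$, $\theta$ or $\eta$.

For $t'\le u\le t''$ we have $q_u\le T_0^{-3/10}$. Proposition~\ref{prop:upper},
applied to the last $\lfloor\tau\rfloor$ rounds, gives
$\rho(u)\lesssim(\tau q_u)^{-1/2}$. Combining this with \eqref{eq:late} and
summing over $t'\le u<t$, we find
\begin{gather*}
\sum_u\big(q_u^5+q_u^3\rho(u)\big)\lesssim\sqrt\theta+o(1),\qquad
\sum_uq_u\lesssim L^2/R^2,\\
\sum_u\big(q_u\rho(u)+q_u^3\big)\lesssim L/R,\qquad
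w\sum_u\rho(u)/T(u)=o(1).
\end{gather*}
The last bound uses $\rho(u)\le C_*T_0^{-1/10}$ and
$\sum_u1/T(u)\lesssim\log^2T_0$.

Decompose $M^s(t)-M^s(t')$ into parameter steps, drifts and a martingale. By
\eqref{eq:variation}, the parameter steps have expected total size $O(\eta)+o(1)$.
By Lemma~\ref{lem:window}, the negative parts of the drifts have expected sum
$O(\sqrt\theta+1/R)+o(1)$. By \eqref{eq:cov} and \eqref{eq:activity}, the
martingale has variance $O(1/R)$. With \eqref{eq:MX}, this gives
\[
\E\big(X^s(t')-X^s(t)\big)_+\lesssim\eta+\sqrt\theta+R^{-1/2}+o(1).
\]
Since $\sum_sX^s$ is constant, the same bound holds for $\E|X^s(t')-X^s(t)|$, and
hence for $|\Pi(t')-\Pi(t)|$. Choose $\theta$, $1/R$ and $\eta$ so small that
$\Pi(t)\ge c_2/2$. By \eqref{eq:basic}, $\Pi(t)\lesssim\rho(t)+L/\lambda(t)$. As
$\rho(t)=o(1)$, we conclude that $\lambda(t)\lesssim L\asymp\bar\Lambda(t)$.
\end{proof}

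\section{Conclusion}\label{sec:Conclusion}

At high temperature, a natural community size emerges because accumulated wealth
eventually cools the population faster than its boundaries can respond. Up to
absolute constants this size is $(T_0/(1+\delta))^{2/5}$. The temperature therefore
sets the size of the communities as well as their rate of formation. The order of
the size does not depend on the domain or on the winning bonus, and it is the same
on both sides of the line $\epsilon=2\delta$ identified in \cite{OBG22}.

Within the range of Theorem~\ref{thm:ramp}, the system behaves like a glass in a
kinetic sense. The community size reaches the order of its plateau, $e^{4d/a}$,
only after the Arrhenius time $e^{10d/a}$, and it grows like $t^{1/2}$ before that.
The peak between annealing and melting is the rate at which this time equals the
observation time. It is therefore not a fixed critical rate: it moves toward zero
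like $1/\log t$.

Our constants are not explicit, so the theorems make no numerical prediction at
the value $T_0=100$ used in \cite{OBG22}. We have not treated ramps with
$0<a<5d/(2\log T_0)$, where a boundary may stay in place long enough to alter the
nearby weights substantially, or the limit $t\to\infty$ at fixed temperature when
$2w\ge3d$. We expect that $\lambda(t_1)/\tau^{2/5}$ converges as $T_0\to\infty$ to
a limit that does not depend on the payoffs. Proving this, and finding the
corresponding law in higher dimensions, remain open.

\end{document}
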